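# A Phase Transition in Higher-Order Wasserstein Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive transport map models describe a time series of univariate distributions by composing scaled versions of past transport maps. We show that models of order $p\ge2$ have two phases, separated by an explicit critical slope $L^*(\alpha)$ of the innovation maps. We treat fully observed maps and nonnegative coefficients with sum below one, at least two of them positive. The usual geometric moment contraction condition holds for every centered $L$-Lipschitz innovation law if and only if $L\le L^*(\alpha)$.

Strictly below the threshold, with positive coefficients and smooth, suitably nondegenerate i.i.d. innovations, least squares estimators and residual autocorrelations are asymptotically normal at rate $\sqrt n$. Above it, suppose that the innovations can approach the identity, can exceed the critical slope at an interior fixed point, and have a density component near that point. The maps then develop near-jumps of doubly exponentially small width. If the first $p-1$ coefficients are positive, the residual maps admit no time-uniform Hölder bound in the parameter. Yet ordinary least squares estimates every coefficient except the first with error at most $\exp(-n^\gamma)$, for some $\gamma>0$. This rate is uniform over classes of conditionally centered innovations, whereas corresponding classes below the threshold obey a polynomial lower bound. We also give a test for an omitted lag that has guaranteed finite-sample level in both phases.

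## 1 Introduction

Time series of probability distributions arise in demography, finance and climatology. One way to model them is to pass to a tangent space of the Wasserstein space and fit a linear autoregression there (Zhang et al., 2022; Chen et al., 2023). Zhu and Müller (2023) work directly with optimal transport maps. Their autoregressive transport map model of order $p$, or ATM($p$), replaces the sum in an AR($p$) equation by a composition. Ghodrati and Panaretos (2024) add a functional intercept to the first-order model. Dai et al. (2025) give asymptotic normality and residual portmanteau tests for ATM(1), following McLeod (1978) and Davis and Fernandes (2025).

When such a test rejects, as it does for two of the three temperature series in Dai et al. (2025), the natural next step is to raise the order and check again. There is little theory for this step. Zhu and Müller (2023) obtain stationarity of ATM($p$) by assuming a geometric moment contraction condition in the sense of Wu and Shao (2004). We know of no earlier verification of that condition when two lags are active, and of no convergence rates or residual tests in that case.

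It is tempting to expect the first-order theory to carry over whenever the coefficients satisfy the stationarity condition of a linear autoregression. This is false. Composition multiplies slopes, so with two active lags the slopes obey a superlinear recursion, which noise can drive to explosion. The threshold is

$$
L^*(\alpha)=\max_{D>0}\ \frac{D}{\prod_{j=1}^p(1-\alpha_j+\alpha_jD)}. \tag{1}
$$

We establish three groups of results. They concern fully observed maps and nonnegative coefficients with $\sum_j\alpha_j<1$, at least two of which are positive.

(a) Geometric moment contraction holds for all centered $L$-Lipschitz innovation laws exactly when $L\le L^*(\alpha)$ (Theorem 3.1). Above the threshold, under the support conditions of Section 3.2, a map rises by a fixed amount across an interval of width $w$ with probability at least a negative power of $\log(1/w)$ (Theorem 3.2). We call these near-jumps *shocks*.

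(b) The same threshold changes the rate of estimation. Strictly below it, with positive coefficients and smooth nondegenerate i.i.d. innovations, least squares is asymptotically normal at rate $\sqrt n$. In the shock phase, if $\alpha_1,\dots,\alpha_{p-1}>0$, the same estimator recovers $\alpha_2,\dots,\alpha_p$ to within $\exp(-n^\gamma)$ (Theorem 3.3). When innovations are only required to be conditionally centered, no procedure achieves such a rate uniformly below the threshold (Theorem 3.4).

(c) Under the respective conditions in (b), McLeod type diagnostics extend to every order in the regular phase, while the linearization behind them fails in the shock phase (Theorem 4.1). An overfitting test is valid in both phases at every sample size. In the shock phase it detects an omitted lag of size $\exp(-n^\gamma)$ (Theorem 4.2).

Two earlier ideas are related to the mechanism. Kataoka and Kaneko (2000) found that deterministic iterations which average an interval map with its self-composition produce step functions. It is also classical that a discontinuity speeds up estimation (Ibragimov and Has'minskii, 1981), as with the rate $n$ for the threshold of a threshold autoregression (Chan, 1993). Here the innovations and initial maps may all be smooth. The near-discontinuities are produced by the dynamics.

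We write $\mathrm{id}$ for the identity map, $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ for the $L^q$ norm and $L^2$ inner product on $[0,1]$, and $\mathrm{Leb}$ for Lebesgue measure. For $h\in\mathbb R^p$, put $|h|=\max_j|h_j|$ and $h^+=(h_2,\dots,h_p)$. The positive constants $c,C$ may change from line to line. All proofs are in the Appendix.

## 2 Background on transport maps

The optimal transport from a continuous distribution $\mu$ to a distribution $\mu'$ on $[0,1]$ is the monotone map $F_{\mu'}^{-1}\circ F_\mu$. We work in

$$
\mathcal T=\{T:[0,1]\to[0,1]\ \text{nondecreasing},\ T(0)=0,\ T(1)=1\}.
$$

For $0\le\beta<1$, the scaled map $\beta\odot T=(1-\beta)\,\mathrm{id}+\beta T$ carries each point a fraction $\beta$ of the way to its image. A strictly increasing $S\in\mathcal T$ has the continuous inverse $S^{-1}(y)=\sup\{x:S(x)\le y\}$. Maps are extended by constants outside $[0,1]$ when needed.

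**Definition 2.1.** A map $T\in\mathcal T$ has a *$(\delta,w)$-shock at $y$* if $T(y+w)-T(y-w)\ge\delta$.

If $\mu$ has a bounded density, such a shock means that $T\#\mu$ gives mass $O(w)$ to an open interval of length $\delta$. The distribution nearly splits into two pieces.

The data are maps $T_{1-p},\dots,T_n\in\mathcal T$, observed without error. They may be transports from a known reference distribution or transports between consecutive distributions.

## 3 Higher-order ATM model and estimation

### 3.1 The model and its critical slope

Fix $p\ge2$ and $\bar a<1$, and put $\Theta=[0,\bar a]^p$, $b=(1-\bar a)^p$ and $\Lambda=p/b$. For $\beta\in\Theta$ define

$$
M_i^\beta=[\beta_1\odot T_{i-1}]\circ\cdots\circ[\beta_p\odot T_{i-p}].
$$

The ATM($p$) model with coefficients $\alpha\in\Theta$ is

$$
T_i=\epsilon_i\circ M_i^\alpha,\qquad i\ge1. \tag{2}
$$

The innovations $\epsilon_i$ are continuous random elements of $\mathcal T$, adapted to a filtration $(\mathcal F_i)$. They are always *centered*, meaning that $\mathbb E[\epsilon_i(x)\mid\mathcal F_{i-1}]=x$ for all $x$. Independence is assumed only where stated. The initial maps $T_{1-p},\dots,T_0$ are $\mathcal F_0$-measurable and otherwise arbitrary.

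We call $\alpha\in[0,\bar a)^p$ *admissible* if $\sum_j\alpha_j<1$ and at least two entries are positive. For such $\alpha$, let

$$
F_\alpha(D)=\prod_{j=1}^p(1-\alpha_j+\alpha_jD).
$$

The function $DF_\alpha'(D)/F_\alpha(D)$ is strictly increasing, equals $\sum_j\alpha_j$ at $D=1$, and eventually exceeds one. The maximum in (1) is therefore attained at a unique $D^*>1$, and $L^*(\alpha)>1$. For $p=2$,

$$
L^*(\alpha)=\Big\{\sqrt{\alpha_1(1-\alpha_2)}+\sqrt{\alpha_2(1-\alpha_1)}\Big\}^{-2}. \tag{3}
$$

For i.i.d. innovations, let $\mathbf T_m(\mathbf R)$ be the vector of the last $p$ maps at time $m$ when the initial vector is $\mathbf R\in\mathcal T^p$. Put $d_q(\mathbf R,\mathbf R')=(\sum_j\|R_j-R_j'\|_q^2)^{1/2}$. Theorem 3 of Zhu and Müller (2023) assumes that, for some $q\in[1,\infty)$, $s>0$, $\varrho<1$ and $\mathbf R_0\in\mathcal T^p$,

$$
\mathbb E\,d_q^s\{\mathbf T_m(\mathbf R_0),\mathbf T_m(\mathbf R)\}\le C\varrho^m d_q^s(\mathbf R_0,\mathbf R)\quad\text{for all }m\text{ and }\mathbf R. \tag{4}
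$$

**Theorem 3.1.** *Let $\alpha$ be admissible and $L\ge1$.*

*(a) If $L\le L^*(\alpha)$, then (4) holds for all i.i.d. centered $L$-Lipschitz innovations. The stationary solution is unique, and its maps are $D^*$-Lipschitz.*

*(b) If $L>L^*(\alpha)$, there is a centered law on two smooth $L$-Lipschitz diffeomorphisms for which (4) fails for every choice of $q,s,\varrho,C$ and $\mathbf R_0$.*

**Remark 3.1.** There is no such threshold in order one. Monotonicity and centering give

$$
\mathbb E\big[\|\epsilon_i\circ S-\epsilon_i\circ S'\|_1\mid\mathcal F_{i-1}\big]=\|S-S'\|_1 \tag{5}
$$

for $\mathcal F_{i-1}$-measurable $S,S'\in\mathcal T$. So the sufficient condition given by Zhu and Müller (2023) for ATM(1) holds for every centered law.

### 3.2 The two phases

Fix an interval $I=[z-r,z+r]\subset(0,1)$ and constants $\lambda>1$, $c_0>0$, $\eta>0$ and $\pi_0\in(0,1/2]$. We call an innovation $\epsilon$ *quiet* if $\|\epsilon-\mathrm{id}\|_\infty\le\eta$. We call it *expanding* if $|\epsilon(z)-z|\le\eta$ and all its difference quotients on $I$ are at least $\lambda$. The following conditions concern the regular conditional law of $\epsilon_i$ given $\mathcal F_{i-1}$, almost surely for every $i$.

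- **(A1)** $\epsilon_i$ is quiet with probability at least $\pi_0$.
- **(A2)** $\epsilon_i$ is expanding with probability at least $\pi_0$.
- **(A3)** For all $y\in I$ and Borel $B\subset I$, the probability that $\epsilon_i(y)\in B$ is at least $c_0\,\mathrm{Leb}(B)$.

**Assumption 3.1 (regular phase).** The vector $\alpha$ is admissible. The innovations are i.i.d. and continuously differentiable, with $\epsilon_i'\le L<L^*(\alpha)$, and $\epsilon_i'$ has a nonrandom Lipschitz bound. Their law satisfies (A3), and its support in the uniform norm contains $\mathrm{id}$.

**Assumption 3.2 (shock phase).** For some admissible $\alpha^0$, conditions (A1)–(A3) hold with $\lambda>L^*(\alpha^0)$, and $\alpha\in\Theta$ satisfies $|\alpha-\alpha^0|\le\rho$. Here $\eta,\rho>0$ are sufficiently small in terms of $\alpha^0,\bar a,z,r,\lambda,c_0$.

Under Assumption 3.2, the constants in our results depend on the process only through the listed quantities and $\pi_0$. The results are thus uniform in $\alpha$, the innovation laws and the initial maps. We put $\kappa=2p\log_2(1/\pi_0)$.

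For admissible $\alpha$ and i.i.d. $C^1$ innovations, Assumption 3.2 follows from (A3) and a support condition. It suffices that the support in the $C^1$ norm contains the identity and one map $\phi$ with $\phi(z)=z$ and $\phi'(z)>L^*(\alpha)$. Section 5 gives families that pass from one phase to the other exactly at $L^*(\alpha)$.

**Theorem 3.2.** *Under Assumption 3.2, with (A3) not required, there is $\delta>0$ such that for $0<w\le1/100$ and $i\ge C\log\log(1/w)$,*

$$
\mathbb P\{T_i\text{ has a }(\delta,w)\text{-shock}\}\ge c\,\{\log(1/w)\}^{-\kappa}.
$$

For a stationary process in this phase, no Hölder seminorm of $T_i$ has a finite moment of any positive order, however smooth the innovations are.

### 3.3 Estimation

Let $\widehat\alpha_n$ minimize over $\Theta$ the least squares criterion

$$
\ell_n(\beta)=\sum_{i=1}^n\|T_i-M_i^\beta\|_2^2 .
$$

Write $e_i=T_i-M_i^\alpha$, and let $\dot M_i^\beta$ be the gradient of $M_i^\beta$ in $\beta$ when it exists. The next theorem is our main result.

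**Theorem 3.3.** *(a) Suppose Assumption 3.1 holds, all $\alpha_j>0$, and $(T_i)$ is the stationary solution. Then $H=\mathbb E\int\dot M_i^\alpha(\dot M_i^\alpha)^\top dx$ is positive definite. With $m_i=H^{-1}\int e_i\dot M_i^\alpha\,dx$,*

$$
\sqrt n(\widehat\alpha_n-\alpha)=\frac1{\sqrt n}\sum_{i=1}^nm_i+o_p(1)\ \to_d\ \mathcal N(0,\mathbb E\,m_im_i^\top).
$$

*(b) Suppose Assumption 3.2 holds with $\alpha_1^0,\dots,\alpha_{p-1}^0>0$, and let $0<\gamma<1/(2\kappa)$. With probability at least $1-C/n$,*

$$
|\widehat\alpha_{n,1}-\alpha_1|\le C\sqrt{\frac{\log n}{n}},\qquad
\max_{2\le j\le p}|\widehat\alpha_{n,j}-\alpha_j|<\exp(-n^\gamma).
$$

Part (b) needs neither stationarity nor smoothness. The reason for the rate is geometric. Changing the coefficient of an inner factor of $M_i^\beta$ by $h$ moves the shocks of the outer factors sideways by an amount of order $|h|$. A displaced shock contributes order $|h|$ to the squared error, instead of order $h^2$. The criterion therefore has a cusp at the true value, at every scale where enough shocks have been observed.

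The next result shows that the slower rate in the regular phase is not just a defect of least squares.

**Theorem 3.4.** *Suppose Assumption 3.1 holds and the initial maps equal $\mathrm{id}$. There is $\theta\in(0,1]$, depending only on $\alpha$ and $L$, with the following property. Let $\beta^{(n)}$ be obtained by increasing any one entry of $\alpha$ by $h_n$, where $0<h_n=o(n^{-1/\theta})$. Then there are processes (2) with coefficients $\beta^{(n)}$ such that:*

*(i) the law of $(T_1,\dots,T_n)$ is at total variation distance $o(1)$ from its law under the given process;*

*(ii) the innovations are centered and $(L+o(1))$-Lipschitz;*

*(iii) for large $n$, they satisfy each of (A1)–(A3) that the given innovations satisfy, with any fixed larger $\eta$ and smaller $r,\lambda,c_0,\pi_0$.*

Every estimator thus has error at least $h_n/2$ with probability at least $1/2-o(1)$ under one of the two processes. Together with the examples of Section 5, this shows that the requirement $\lambda>L^*(\alpha^0)$ in Theorem 3.3(b) cannot be replaced by any lower threshold. The perturbed innovations are conditionally centered but not independent, as that theorem permits. We claim no lower bound for the smaller i.i.d. model.

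## 4 Diagnostic Tests

### 4.1 Residuals and portmanteau tests

When the initial maps are continuous, each $M_i^\beta$ is a homeomorphism. The residual maps of Dai et al. (2025) then extend to order $p$ as

$$
\widehat\epsilon_i(\beta)=T_i\circ(M_i^\beta)^{-1}.
$$

Put $U_i=\epsilon_i-\mathrm{id}$ and $\widehat U_i=\widehat\epsilon_i(\widehat\alpha_n)-\mathrm{id}$. For fixed $K$, let $\widehat\rho_n$ be the vector of residual autocorrelations

$$
\widehat\rho_n(k)=\frac{\sum_{i=k+1}^n\langle\widehat U_i,\widehat U_{i-k}\rangle}{\sum_{i=1}^n\|\widehat U_i\|_2^2},\qquad 1\le k\le K.
$$

**Theorem 4.1.** *(a) Under the conditions of Theorem 3.3(a), let $g_i$ be the gradient of $\widehat\epsilon_i(\beta)$ at $\alpha$, and put*

$$
\mu_k=\mathbb E\int g_iU_{i-k}\,dx,\qquad
\psi_{i,k}=\frac{\langle U_i,U_{i-k}\rangle+\mu_k^\top m_i}{\mathbb E\|U_i\|_2^2}.
$$

*Then $\sqrt n\,\widehat\rho_n\to_d\mathcal N(0,\Sigma_K)$, where $\Sigma_K=(\mathbb E\,\psi_{i,k}\psi_{i,l})_{k,l\le K}$. If $\Sigma_K$ is nonsingular and $\widehat\Sigma_K$ is its plug-in sample version, then $n\widehat\rho_n^\top\widehat\Sigma_K^{-1}\widehat\rho_n\to_d\chi_K^2$.*

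*(b) Under the conditions of Theorem 3.3(b), suppose the initial maps are continuous. Let $\beta=\alpha+h\in\Theta$ with $|h|\le\rho$ and $h^+\ne0$. For $i\ge N\ge C\log\log(1/|h^+|)$,*

$$
\mathbb E\big[\|\widehat\epsilon_i(\beta)-\epsilon_i\|_1\mid\mathcal F_{i-N}\big]\ge c\,\{\log(1/|h^+|)\}^{-\kappa}.
$$

In the shock phase, an error of order $n^{-1/2}$ in a higher-lag coefficient leaves an expected residual error of order at least $(\log n)^{-\kappa}$. Since the bound is conditional, it also applies to parameters estimated on an earlier block of data. A time-uniform moment bound on the derivative of the residual, like Assumption 4.1 of Dai et al. (2025), would make this error $O(|h|)$. No such bound can hold here. We do not determine the limit law of the plug-in portmanteau statistic in this phase.

### 4.2 An overfitting test for both phases

The cusp of $\ell_n$ suggests using its steepest rate of descent as a test statistic. For $\tau\in(0,1)$ define

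$$
R_n(\beta)=\sup_{\beta'\in\Theta}\frac{\ell_n(\beta)-\ell_n(\beta')}{|\beta-\beta'|+2^{-n}},\qquad
t_n(\tau)=4\Lambda\Big\{1+\sqrt{2n\log(4n^{p+1}/\tau)}\Big\},
$$

and let $\mathcal C_n=\{\beta\in\Theta:R_n(\beta)\le t_n(\tau)\}$. This set always contains $\widehat\alpha_n$.

**Theorem 4.2.** *Fix $\tau\in(0,1)$.*

*(a) For every $n$, every $\alpha\in\Theta$ and every process (2), $\mathbb P(\alpha\in\mathcal C_n)\ge1-\tau$.*

*(b) Suppose $\sum_j\alpha_j\le a<1$, and (A1) and (A3) hold with $\eta$ sufficiently small in terms of $p,\bar a,a,r,c_0$. With probability at least $1-C/n$, every $\beta\in\mathcal C_n$ satisfies $|\beta-\alpha|\le C\sqrt{\log n/n}$.*

*(c) Under the conditions of Theorem 3.3(b), with probability at least $1-C/n$, every $\beta\in\mathcal C_n$ also satisfies $\max_{j\ge2}|\beta_j-\alpha_j|<\exp(-n^\gamma)$.*

To check an ATM($p-1$) against an ATM($p$), reject when no $\beta\in\mathcal C_n$ has $\beta_p=0$. The level is at most $\tau$, and the user need not know the phase. Under (b), the power is at least $1-C/n$ when $\alpha_p>C\sqrt{\log n/n}$.

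Now let the null model have order at least two, positive coefficients, and innovations in the shock phase. Taking $\alpha_p^0=0$ in (c) gives the same power for $\exp(-n^\gamma)\le\alpha_p\le\rho$. In the regular phase, by contrast, Theorem 3.4 gives alternatives with polynomially small $\alpha_p$ against which no level-$\tau$ test has limiting power above $\tau$.

## 5 Illustrative Examples

Dai et al. (2025) simulate ATM(2) processes with the $2$-Lipschitz innovations $x+\sin(Y\pi x)/(|Y|\pi)$, where $Y$ is uniform on $\{\pm5,\dots,\pm15\}$. For their two positive coefficient vectors, (3) gives

$$
L^*(0.2,0.1)=2,\qquad L^*(0.5,0.2)=10/9.
$$

The first design lies exactly on the boundary. By Theorem 3.1(a), it has a unique stationary solution, with slopes at most $D^*=6$. In the second, the innovation slopes far exceed the critical value.

That discrete law does not satisfy (A3), but a random amplitude remedies this. For $1<L\le2$ and an independent $\xi$ uniform on $[0,1]$, let

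$$
\epsilon(x)=x+\xi\,(L-1)\frac{\sin(Y\pi x)}{|Y|\pi}.
$$

Take $z=1/2$ and $r$ small. Small values of $\xi$ give (A1). The value $Y=8$ with $\xi$ near one gives (A2) for any $\lambda<L$. The values $Y=\pm5$ give (A3). The model is therefore in the regular phase for $L<L^*(\alpha)$ and in the shock phase for $L>L^*(\alpha)$. At $\alpha=(0.5,0.2)$, the transition occurs once the innovations can stretch distances by more than one ninth.

Similar families exist for every $L>1$. Choose smooth $\varphi_1,\varphi_2$ that vanish at $0$ and $1$ and satisfy

$$
-1\le\varphi_k'\le L-1,\qquad \varphi_1(z)\ne0,\qquad\varphi_2(z)=0,\qquad\varphi_2'(z)=L-1.
$$

Let $\epsilon=\mathrm{id}+\xi\varphi_Y$ with $Y$ uniform on $\{1,2\}$. Here $\xi$ is independent of $Y$, has mean zero, and has a continuous positive density on $[-\min\{L-1,1/(L-1)\},1]$. These maps lie in $\mathcal T$ and are $L$-Lipschitz, and (A1)–(A3) are verified in the same way.

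By (3), $L^*(\alpha)\to1$ as $\alpha_1+\alpha_2\to1$. For persistent series, weak noise is thus enough to reach the shock phase. The exponent $\gamma$ and the critical value $t_n(\tau)$ are conservative, and the rate in Theorem 3.3(b) relies on exact observation of the maps. We leave open the best exponent, negative coefficients, and uniqueness of the stationary solution above the threshold.

## Appendix: Proofs

### A.1 Preliminaries

Write $S_{i,j}^\beta=\beta_j\odot T_{i-j}$ and $G_{i,j}^\beta=S_{i,j+1}^\beta\circ\cdots\circ S_{i,p}^\beta$, so that $G_{i,0}^\beta=M_i^\beta$ and $G_{i,p}^\beta=\mathrm{id}$. For given $i$ and $x$, put $x_j=G_{i,j}^\alpha(x)$. Then

$$
x_p=x,\qquad x_{j-1}=(1-\alpha_j)x_j+\alpha_jT_{i-j}(x_j),\qquad T_i(x)=\epsilon_i(x_0).
$$

Every composition of consecutive factors $S_{i,j}^\beta$ has difference quotients at least $b$.

**Lemma A.1.** *For $\beta,\beta'\in\Theta$,*

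$$
\|G_{i,j}^\beta-G_{i,j}^{\beta'}\|_1\le\|(G_{i,j}^\beta)^{-1}-(G_{i,j}^{\beta'})^{-1}\|_\infty
\le\frac1b\sum_{k>j}|\beta_k-\beta_k'|\,\|T_{i-k}-\mathrm{id}\|_\infty\le\Lambda|\beta-\beta'|.
$$

*Proof.* The $L^1$ distance between two monotone maps is the area between their graphs, so it is unchanged by inversion. This gives the first inequality.

Let $S=S_{i,k}^\beta$ and $S'=S_{i,k}^{\beta'}$. The map $S^{-1}$ is $(1-\beta_k)^{-1}$-Lipschitz, and $S'^{-1}(y)$ lies between the two values $S^{-1}(y\pm\|S-S'\|_\infty)$. Hence

$$
|S^{-1}(y)-S'^{-1}(y')|\le\frac{|y-y'|+|\beta_k-\beta_k'|\,\|T_{i-k}-\mathrm{id}\|_\infty}{1-\beta_k}.
$$

Apply this for $k=j+1,\dots,p$. ∎

We call the state *$\omega$-calm* if the last $p$ maps are within $\omega$ of $\mathrm{id}$ in the uniform norm. By (2),

$$
\|T_i-\mathrm{id}\|_\infty\le\|\epsilon_i-\mathrm{id}\|_\infty+\sum_j\alpha_j\|T_{i-j}-\mathrm{id}\|_\infty. \tag{6}
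$$

Suppose $\sum_j\alpha_j\le a<1$ and $\eta\le(1-a)\omega/2$. Then a run of quiet innovations, of length depending only on $p,a,\omega$, makes any state $\omega$-calm.

### A.2 Formation of shocks

This subsection is deterministic. Fix an admissible $\alpha^0$ and $\lambda>L^*(\alpha^0)$. Call lag $j$ *active* if $\alpha_j^0>0$. Let $j_2$ be the largest active lag and $j_1<j_2$ another active lag. Let $a_0$ be half the smallest positive entry of $\alpha^0$.

Choose $\zeta\in(1/2,1)$ with $\lambda\zeta^p>L^*(\alpha^0)$. Take $\rho$ so small that, for $\alpha\in\Theta$ with $|\alpha-\alpha^0|\le\rho$,

$$
\alpha_j\ge\zeta\alpha_j^0,\qquad 1-\alpha_j\ge\zeta(1-\alpha_j^0),\qquad \sum_j\alpha_j\le a<1.
$$

Set $D_0=0$ and $D_{k+1}=\lambda\zeta^pF_{\alpha^0}(D_k)$. Then $D_1>0$ and $D_{k+1}\ge\{\lambda\zeta^p/L^*(\alpha^0)\}D_k$, so $D_k\to\infty$.

Define functions on $[0,\infty)$ by $f_0=0$ and

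$$
f_{k+1}=\lambda\min\{r/2,\ \widetilde S_1\circ\cdots\circ\widetilde S_p\},\qquad
\widetilde S_j=\zeta\{(1-\alpha_j^0)\,\mathrm{id}+\alpha_j^0f_k\}.
$$

By induction, $f_k$ is nondecreasing and concave, $f_k\le f_{k+1}$, and $f_k(x)=D_kx$ for small $x$.

**Lemma A.2.** *(i) There is $J>0$ such that, for each $x>0$, $f_k(x)\ge J$ for all large $k$.*

*(ii) Let $0\le u\le r/2$ and $0\le\eta\le(\lambda-1)u$. Suppose that $T_i(z+u)\ge z+u$ for $-p<i\le0$ and that the innovations are expanding. Then, for $k\ge0$ and $i>(k-1)p$,*

$$
T_i(z+u+x)\ge z+u+f_k(x),\qquad 0\le x\le1-z-u.
$$

*The mirror statement holds to the left of $z-u$.*

*Proof.* (i) Keep only the $f_k$ term in the factors $j_1$ and $j_2$, and only the identity term in the others. By concavity, with $c_1=\zeta^pa_0b$,

$$
f_{k+1}(x)\ge\min\{r/2,\ c_1f_k(c_1f_k(x))\}.
$$

Choose $k_1$ with $c_1^2D_{k_1}\ge2$. For $k\ge k_1$, bound the outer $f_k$ below by $f_{k_1}$. This gives $f_{k+1}\ge\min\{2f_k,J\}$ for some $J>0$. Since $f_{k_1}(x)>0$, (i) follows.

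(ii) An expanding map satisfies $\epsilon(z+u+y)\ge z+u+\lambda\min\{y,r/2\}$ for $y\ge0$. The inequality $T_i(z+u)\ge z+u$ therefore persists, which is the case $k=0$. If the claim holds for $k$ and $i>kp$, then $S_{i,j}^\alpha(z+u+y)\ge z+u+\widetilde S_j(y)$ for every $j$ and every $y\in[0,1-z-u]$. Composing gives the claim for $k+1$. ∎

**Lemma A.3.** *For every sufficiently small $\delta>0$ there are integers $N_1,N_2$ such that the following holds for all small $\eta$, all $k\ge0$ and all initial maps. After $N_1$ quiet innovations and then $N_2+2pk$ expanding ones, each of the last $p$ maps has a $(\delta,\exp(-2^k))$-shock at a point within $\delta$ of $z$.*

*Proof.* Put $\Gamma=2/(a_0b)$ and $c_2=a_0^2b$. Choose $k_0$ with $c_2^2D_{k_0}\ge e$. Take $\delta$ with $\Gamma^{k_0+2}\delta<\min\{r,J\}$, and set $u=\delta/(2\Gamma)$. Translate both axes so that $z=0$.

*Step 1: creating barriers.* Take $\omega>0$ with $p\omega\le u/2$ and $(\lambda+1)\omega\le(\lambda-1)u/2$. Let $\eta\le(1-a)\omega/2$, and use the quiet run to make the state $\omega$-calm. We claim that, for $l=1,\dots,p$, the $l$th map of the expanding run satisfies $T(x)\ge x$ on $[u/2+l\omega,u]$.

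The inner factors, which come from calm maps, send such an $x$ to at least $x-\omega$. By induction on $l$, the remaining factors do not move the point $x-\omega$ down. Thus $T(x)\ge\lambda(x-\omega)-\eta\ge x$, proving the claim. The same argument applies on the left.

Restart the clock after these $p$ steps. By Lemma A.2, throughout the rest of the run,

$$
T_i(u)\ge u,\qquad T_i(-u)\le-u. \tag{7}
$$

The same lemma shows that, for all $i$ beyond a fixed time,

$$
|T_i(x)|<J\quad\Longrightarrow\quad|x|<2u. \tag{8}
$$

*Step 2: large slopes.* Let $\sigma_t(T)$ be the infimum of the difference quotients of $T$ on the interval $\{x:|T(x)|\le t\}$. Set it equal to $\infty$ if that interval has at most one point.

By (7),

$$
|x_j|\le\max\{u,\ |x_{j-1}|/(1-\alpha_j)\}. \tag{9}
$$

Let $u\le t<r$ and $|T_i(x)|\le t$. Since $\epsilon_i$ is expanding, $|x_0|\le t$. Then (9) gives $|x_j|\le t/b$ for all $j$. For each active lag,

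$$
|T_{i-j}(x_j)|\le(|x_{j-1}|+|x_j|)/a_0\le\Gamma t. \tag{10}
$$

Difference quotients multiply under composition, so

$$
\sigma_t(T_i)\ge\lambda\zeta^p\prod_{j\ \mathrm{active}}\{1-\alpha_j^0+\alpha_j^0\,\sigma_{\Gamma t}(T_{i-j})\}.
$$

Iterating $k_0$ times gives $\sigma_\delta(T_i)\ge D_{k_0}$ for $i>k_0p$.

*Step 3: closing the recursion.* Step 2 enlarges the level $t$ at each iteration, so it cannot be repeated indefinitely. Property (8) removes this loss.

Let $i$ be large and $|T_i(x)|\le\Gamma\delta$. By (10), $|T_{i-j_1}(x_{j_1})|\le\Gamma^2\delta<J$, and so $|x_{j_1}|<2u$. Then (9) gives $|x_j|\le2u/b$ for all $j\ge j_1$. The first inequality in (10) now yields

$$
|T_{i-j_2}(x_{j_2})|\le2\Gamma u=\delta.
$$

Consequently,

$$
\sigma_{\Gamma\delta}(T_i)\ge c_2\,\sigma_\delta(T_{i-j_2}),\qquad
\sigma_\delta(T_i)\ge c_2\,\sigma_{\Gamma\delta}(T_{i-j_1})\,\sigma_\delta(T_{i-j_2}).
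$$

Put $v_i=c_2^2\sigma_\delta(T_i)$. Beyond a fixed time $i_0$,

$$
v_i\ge e,\qquad v_i\ge v_{i-j_1-j_2}\,v_{i-j_2}.
$$

Therefore $\sigma_\delta(T_i)\ge v_i\ge\exp(2^k)$ for $i\ge i_0+2pk$.

Finally, let $y=\inf\{x:T_i(x)\ge0\}$ and $w=\exp(-2^k)$. Then $|y|\le u$ and $T_i(y-w)<0$. If $T_i(y+w)\le\delta$, then $T_i$ takes values in $[0,\delta]$ on $(y,y+w]$. This would give $\sigma_\delta(T_i)\,w\le\delta<1$, a contradiction. Hence $T_i$ has the required shock at $y$. ∎

**Proof of Theorem 3.2.** Take the least $k$ with $\exp(-2^k)\le w$, so that $2^k\le2\log(1/w)$. By (A1) and (A2), the pattern in Lemma A.3 ends at time $i$ with probability at least

$$
\pi_0^{N_1+N_2+2pk}=c\,2^{-\kappa k}\ge c'\{\log(1/w)\}^{-\kappa}.\qquad∎
$$

### A.3 Proof of Theorem 3.1

Let $T_i^\circ$ be the trajectory started from identity maps. Let $T_i$ be another trajectory with the same innovations.

**(a)** Since $LF_\alpha(D^*)\le D^*$, every $T_i^\circ$ is $D^*$-Lipschitz. Put $s_j=1-\alpha_j+\alpha_jD^*$. The intermediate points of the two trajectories satisfy

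$$
|x_{j-1}-x_{j-1}^\circ|\le s_j|x_j-x_j^\circ|+\alpha_j|T_{i-j}-T_{i-j}^\circ|(x_j).
$$

Hence

$$
|T_i-T_i^\circ|(x)\le L\sum_j\alpha_j\Big(\prod_{k<j}s_k\Big)|T_{i-j}-T_{i-j}^\circ|(x_j).
$$

The sum of the weights telescopes:

$$
L\sum_j\alpha_j\prod_{k<j}s_k=L\,\frac{F_\alpha(D^*)-1}{D^*-1}\le\frac{D^*-L^*(\alpha)}{D^*-1}=:\varrho_0<1.
$$

The image of Lebesgue measure under $x\mapsto x_j$ has density at most $1/b$. So, for $1\le q\le\infty$,

$$
\|T_i-T_i^\circ\|_q\le\varrho_0\,b^{-1/q}\max_j\|T_{i-j}-T_{i-j}^\circ\|_q.
$$

For large finite $q$ this proves (4), with $\mathbf R_0=(\mathrm{id},\dots,\mathrm{id})$. For $q=\infty$ it shows that the trajectories started from identity maps at time $-m$ converge uniformly as $m\to\infty$, and that every two-sided solution equals their limit. The limit is stationary, ergodic and $D^*$-Lipschitz.

**(b)** Use Section A.2 with $\alpha^0=\alpha$, $z=1/2$ and $L^*(\alpha)<\lambda<L$. Choose a smooth diffeomorphism $\phi\in\mathcal T$ with $\phi(z)=z$, $0<\phi'\le L$, and $\phi'\ge\lambda$ on a small interval $I$. For small $\pi_0$, the map

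$$
\widetilde\phi=\frac{\mathrm{id}-\pi_0\phi}{1-\pi_0}
$$

is also an $L$-Lipschitz diffeomorphism fixing $z$. Give $\phi$ and $\widetilde\phi$ probabilities $\pi_0$ and $1-\pi_0$. This law is centered.

Start $T_i$ from the maps $\mathbf 1_{(0,1]}$. Then $T_i(z)\ge z=T_i^\circ(z)$ for all $i$. For $0<w<1/2$ put $v_i=T_i(z-w)-z$, so that initially $v_i=1/2$.

Suppose $v_{i-j_2}\ge2w/a_0$. Then $S_{i,j_2}^\alpha(z-w)\ge z+a_0v_{i-j_2}/2$. None of the remaining maps moves $z$ down, and their slopes are bounded below. Therefore

$$
v_i\ge c_3v_{i-j_2}
$$

for a fixed $c_3\in(0,1)$.

Suppose also that the preceding $kp$ innovations equal $\phi$. Then Lemma A.2(ii), with $u=\eta=0$, applies to $T_{i-j_1}$ and gives $v_i\ge cf_k(cv_{i-j_2})$. Since $D_k\to\infty$, for every $A>1$ we can choose $k=k_A$ and $J_A\in(0,1/2]$ so that in this case

$$
v_i\ge\min\{Av_{i-j_2},J_A\}.
$$

For an integer $N$, put

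$$
N'=\Big\lceil\frac{(N+pk_A)\log(1/c_3)}{\log A}\Big\rceil,\qquad w=\tfrac12a_0J_A\,c_3^{N+pk_A}.
$$

Divide time into blocks. In each block leave the first $j_2N$ innovations free, and require the remaining $j_2(pk_A+N')$ to equal $\phi$. Along each residue class modulo $j_2$, $v_i$ enters the block at or above $J_A$. It never falls below $2w/a_0$, and it regains $J_A$ by the end of the block.

On this event $T_m\ge z+w$ and $T_m^\circ\le z$ on $[z-w,z]$, so $\|T_m-T_m^\circ\|_1\ge w^2$. For every $s>0$ it follows that

$$
\liminf_{m\to\infty}\frac1m\log\mathbb E\|T_m-T_m^\circ\|_1^s\ge\frac{pk_A+N'}{N}\log\pi_0.
$$

Let $N\to\infty$ and then $A\to\infty$. The right side tends to zero, so the expectation does not decay geometrically. By the triangle inequality, this contradicts (4) for every $\mathbf R_0$ and $q$. ∎

### A.4 Separation of the fitted maps

We first record a consequence of (A3). Suppose the state at time $m-1$ is $\omega$-calm with $\omega\le r/4$, and let $i=m+j$. Then $S_{i,j}^\beta=\beta_j\odot T_m$. The maps $G_{i,j}^\alpha$ and $M_m^\alpha$ are $\mathcal F_{m-1}$-measurable and within $\omega$ of $\mathrm{id}$. Put $d(x)=T_m(x_j)-x_j$. If $|x_j-z|\le r/2$, then

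$$
\mathbb P\{d(x)\in B\mid\mathcal F_{m-1}\}\ge c_0\,\mathrm{Leb}(B),\qquad B\subset[-r/2,r/2]. \tag{11}
$$

Throughout the rest of the Appendix, $h=\beta-\alpha$.

**Lemma A.4.** *Under the conditions of Theorem 4.2(b), there is $N$ such that for $i\ge N$ and all $\beta\in\Theta$,*

$$
\mathbb E\big[\|M_i^\beta-M_i^\alpha\|_1\mid\mathcal F_{i-N}\big]\ge c|h|.
$$

*Proof.* For a large constant $A$, choose $j$ to maximize $A^{-j}|h_j|$, and put $m=i-j$. By (6) and (A1), the state at time $m-1$ is $\omega$-calm with conditional probability at least $c$. We work on this event.

Let $\widetilde\alpha$ be $\alpha$ with its $j$th entry replaced by $\beta_j$. Lemma A.1 gives

$$
\|M_i^\beta-M_i^{\widetilde\alpha}\|_1\le b^{-1}\{(A-1)^{-1}+pA^p\omega\}|h_j|.
$$

Also $|M_i^{\widetilde\alpha}(x)-M_i^\alpha(x)|\ge b|h_j||d(x)|$. Integrating over $|x-z|\le r/4$ and using (11),

$$
\mathbb E\big[\|M_i^{\widetilde\alpha}-M_i^\alpha\|_1\mid\mathcal F_{m-1}\big]\ge bc_0r^3|h_j|/8.
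$$

Choose $A$ large and then $\omega$ small, so that the first bound is at most half the second. The result follows since $|h_j|\ge A^{-p}|h|$. ∎

**Lemma A.5.** *Under the conditions of Theorem 3.3(b), there is $\delta_2>0$ such that, for $\beta\in\Theta$ with $|h|\le\rho$ and $h^+\ne0$, and for $i\ge N\ge C\log\log(1/|h^+|)$,*

$$
\mathbb E\Big[\mathrm{Leb}\{x:|M_i^\beta(x)-M_i^\alpha(x)|\ge\delta_2\}\ \Big|\ \mathcal F_{i-N}\Big]\ge\frac{c\,|h^+|}{\{\log(1/|h^+|)\}^{\kappa}}.
$$

*Proof.* For a large constant $A$, choose $j\in\{2,\dots,p\}$ to maximize $A^j|h_j|$. Then

$$
|h_j|\ge A^{-p}|h^+|,\qquad \sum_{k>j}|h_k|\le|h_j|/(A-1).
$$

Put $m=i-j$ and $\omega=a_0r/32$.

*Step 1: calming the state while keeping its shocks.* Suppose $T_{l-j_2}$ has a $(\delta',w')$-shock at an interior point $y$, with $w'$ small, and suppose $\epsilon_l$ is quiet. Then $T_l$ has an $(a_0b\delta'-2\eta,\ w'/b)$-shock at $(G_{l,j_2}^\alpha)^{-1}(y)$. This point is within $p\rho$ of $y$, because $\alpha_k\le\rho$ for $k>j_2$. Neither the point nor the bounds depend on $T_{l-1}$, because $j_2\ge2$.

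Use the pattern of Lemma A.3 with $\delta\le\omega/2$. Follow it by a quiet run of fixed length $N_3$ that ends in an $\omega$-calm state at time $m-1$. Put

$$
\delta_1=\tfrac12(a_0b)^{N_3+1}\delta,\qquad w=b^{-N_3-1}\exp(-2^k).
$$

If $\eta$ and $\rho$ are small, the previous paragraph yields an $\mathcal F_{m-1}$-measurable point $y^*$ with $|y^*-z|\le\omega$ and the following property. *Whatever $\epsilon_m$ is, $T_{m+1}$ has a $(\delta_1,w)$-shock at $y^*$ whenever $\epsilon_{m+1}$ is quiet.*

Take the least $k$ for which $w\le r|h_j|/32$. For small $\rho$ we have $2^k\le4\log(1/|h^+|)$. The pattern then has length at most $C\log\log(1/|h^+|)$ and conditional probability at least $c\{\log(1/|h^+|)\}^{-\kappa}$. We work on this event.

*Step 2: the two parameters straddle the shock.* Write $G=G_{i,j}^\alpha$ and

$$
E=\{x:\ x_j+\alpha_jd(x)\le y^*-w,\ \ x_j+\beta_jd(x)\ge y^*+w\}.
$$

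Let $B=\operatorname{sign}(h_j)\cdot[r/8,r/4]$ and $\ell=r|h_j|/16$. For $t\in B$ we have $h_jt-2w\ge\ell$. Thus $x\in E$ whenever $d(x)=t\in B$ and

$$
y^*-w-\alpha_jt-\ell\le G(x)\le y^*-w-\alpha_jt.
$$

These inequalities force $|G(x)-z|\le r/4+\omega\le r/2$. By (11) and Fubini's theorem,

$$
\mathbb E[\mathrm{Leb}(E)\mid\mathcal F_{m-1}]\ge c_0\int_B\big\{G^{-1}(y^*-w-\alpha_jt)-G^{-1}(y^*-w-\alpha_jt-\ell)\big\}\,dt.
$$

If $j=p$, then $G=\mathrm{id}$ and the integral equals $\ell r/8$. If $j<p$, then $\alpha_j\ge a_0$, and $y^*-w-\alpha_jt$ ranges over an interval $[y_1,y_2]$ of length $\alpha_jr/8$. The integral then equals

$$
\frac1{\alpha_j}\int_0^\ell\{G^{-1}(y_2-v)-G^{-1}(y_1-v)\}\,dv\ge\frac{\ell}{\alpha_j}\Big(\frac{\alpha_jr}8-2\omega\Big)\ge\frac{\ell r}{16}.
$$

In both cases, $\mathbb E[\mathrm{Leb}(E)\mid\mathcal F_{m-1}]\ge c_0r^2|h_j|/256$.

Now consider the $\mathcal F_m$-measurable set

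$$
E'=\{x:\ G_{i,j-1}^\alpha(x)\le y^*-w,\ \ G_{i,j-1}^\beta(x)\ge y^*+w\}.
$$

It is obtained from $E$ by replacing $G_{i,j}^\alpha$ with $G_{i,j}^\beta$ in the second inequality. By Lemma A.1, this moves the endpoint of the interval defined by that inequality by at most $|h_j|/\{b(A-1)\}$. For large $A$, therefore,

$$
\mathbb E[\mathrm{Leb}(E')\mid\mathcal F_{m-1}]\ge c_0r^2|h_j|/512.
$$

*Step 3: amplification.* Given $\mathcal F_m$, the innovation $\epsilon_{m+1}$ is quiet with probability at least $\pi_0$. The next factor, $S_{i,j-1}^\alpha=\alpha_{j-1}\odot T_{m+1}$, then has an $(a_0\delta_1,w)$-shock at $y^*$. For $x\in E'$, the two inputs to this factor lie on opposite sides of the shock.

Each later factor retains at least the fraction $1-\alpha_k$ of the resulting gap. Replacing $\alpha_k$ by $\beta_k$ in any factor costs at most $\rho$. So on $E'$,

$$
M_i^\beta-M_i^\alpha\ge a_0b\delta_1-p\rho\ge\delta_2:=a_0b\delta_1/2,
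$$

provided $p\rho\le\delta_2$. Multiplying the three conditional bounds proves the lemma. The constants were fixed in the order $A,\omega,\delta,N_1,N_2,N_3$, and finally $\eta,\rho$. None of them depends on $h$ or $\pi_0$. ∎

**Proof of Theorem 4.1(b).** Changing the first coefficient alters $M_i^\beta$ by at most $|h_1|\le\delta_2/2$ in the uniform norm. By Lemma A.1 and Markov's inequality, the set in Lemma A.5 therefore has measure at most $2\Lambda|h^+|/\delta_2$. It is thus nonempty with conditional probability at least $c\{\log(1/|h^+|)\}^{-\kappa}$.

On that event, $g=M_i^\alpha\circ(M_i^\beta)^{-1}$ satisfies $\|g-\mathrm{id}\|_\infty\ge\delta_2$. Monotonicity gives $\|g-\mathrm{id}\|_1\ge\delta_2^2/2$. Since $\widehat\epsilon_i(\beta)=\epsilon_i\circ g$, the result follows from (5). ∎

### A.5 Proofs of Theorems 4.2 and 3.3(b)

We use Azuma's (1967) inequality. A sum of $n$ martingale differences, each bounded by $v$ in absolute value, exceeds $v\sqrt{2nx}$ in absolute value with probability at most $2e^{-x}$.

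**Part (a).** Let $Z_n(\beta)=\sum_i\langle e_i,M_i^\beta-M_i^\alpha\rangle$. By centering and Lemma A.1, its terms are martingale differences, bounded by $\Lambda|h|$ and $\Lambda$-Lipschitz in $\beta$.

For each $l=0,\dots,n$, the box $\Theta\cap\{|h|\le2^{-l}\}$ has a $2^{-l}/n$-net of at most $n^p$ points. Apply Azuma's inequality at all these points with $x=\log(4n^{p+1}/\tau)$. With probability at least $1-\tau$, this gives $|Z_n|\le2^{-l}t_n(\tau)/4$ on every box. Using the smallest box that contains $\beta$,

$$
2|Z_n(\beta)|\le t_n(\tau)\,(|h|+2^{-n})\qquad\text{for all }\beta\in\Theta. \tag{12}
$$

Moreover,

$$
\ell_n(\beta)-\ell_n(\alpha)=\sum_i\|M_i^\beta-M_i^\alpha\|_2^2-2Z_n(\beta). \tag{13}
$$

Together these give $R_n(\alpha)\le t_n(\tau)$.

**A uniform lower bound.** Let $B\subset\Theta\cap\{|h|\le R\}$. Let $X_i(\beta)$ be either $\|M_i^\beta-M_i^\alpha\|_1$ or $\|M_i^\beta-M_i^\alpha\|_2^2$. On $B$ it lies in $[0,\Lambda R]$ and is $2\Lambda$-Lipschitz. Suppose $\mathbb E[X_i(\beta)\mid\mathcal F_{i-N}]\ge\mu R$ for $i\ge N$ and $\beta\in B$.

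Keep only the terms $i=N,2N,\dots$, and apply Azuma's inequality on a $2R/n$-net of $B$. With probability at least $1-n^{-2}$,

$$
\sum_{i=1}^nX_i(\beta)\ge R\big\{\mu\lfloor n/N\rfloor-C\sqrt{n\log n}\big\}\qquad\text{for all }\beta\in B. \tag{14}
$$

We apply (14) on $O(n)$ dyadic shells $R/2<|h|\le R$, and we apply (12) with $\tau=1/n$. The total failure probability is at most $C/n$. We may assume that $n$ is large.

**Part (b).** Lemma A.4, (14) and the Cauchy–Schwarz inequality give

$$
\sum_i\|M_i^\beta-M_i^\alpha\|_2^2\ge cn|h|^2\qquad\text{whenever }|h|\ge2^{-n}.
$$

For $\beta\in\mathcal C_n$, (12) and (13) bound the left side by $C\sqrt{n\log n}\,(|h|+2^{-n})$. Hence $|h|\le C\sqrt{\log n/n}$.

**Part (c).** Let $\beta\in\mathcal C_n$, so that the conclusion of (b) holds. Put

$$
\beta^\circ=(\beta_1,\alpha_2,\dots,\alpha_p),\qquad \beta^\dagger=(\alpha_1,\beta_2,\dots,\beta_p),
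$$

and let $\Delta_i=M_i^{\beta^\dagger}-M_i^\alpha$ and $\widetilde\Delta_i=M_i^\beta-M_i^{\beta^\circ}$. Define

$$
V=G_{i,1}^\beta-G_{i,1}^\alpha,\qquad W=T_{i-1}\circ G_{i,1}^\beta-T_{i-1}\circ G_{i,1}^\alpha.
$$

By monotonicity, $VW\ge0$. Since $\Delta_i=(1-\alpha_1)V+\alpha_1W$ and $\widetilde\Delta_i-\Delta_i=h_1(W-V)$, we have pointwise

$$
|\widetilde\Delta_i-\Delta_i|\le C|h_1||\Delta_i|\le|\Delta_i|/2.
$$

Also $\|\Delta_i\|_1\le\Lambda|h^+|$ and $\|M_i^\alpha-M_i^{\beta^\circ}\|_\infty\le|h_1|$. Therefore

$$
\begin{aligned}
\ell_n(\beta)-\ell_n(\beta^\circ)
&=\sum_i\|\widetilde\Delta_i\|_2^2-2\sum_i\langle e_i+M_i^\alpha-M_i^{\beta^\circ},\widetilde\Delta_i\rangle\\
&\ge\frac14\sum_i\|\Delta_i\|_2^2-2|Z_n(\beta^\dagger)|-Cn|h_1||h^+|.
\end{aligned}
$$

The left side is at most $t_n(\tau)(|h^+|+2^{-n})$, because $\beta\in\mathcal C_n$. Using (12) and part (b),

$$
\sum_i\|\Delta_i\|_2^2\le C\sqrt{n\log n}\,(|h^+|+2^{-n}). \tag{15}
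$$

On the other hand, apply (14) to the parameters with first entry $\alpha_1$ and $\exp(-n^\gamma)\le|h^+|\le\rho$. By Lemma A.5, we may take $N=\lceil C\log n\rceil$ and $\mu=cn^{-\gamma\kappa}$. Since $\gamma\kappa<1/2$, this gives

$$
\sum_i\|\Delta_i\|_2^2\ge c\,|h^+|\,\frac{n^{1-\gamma\kappa}}{\log n}.
$$

For large $n$ this contradicts (15). Hence $|h^+|<\exp(-n^\gamma)$.

Theorem 3.3(b) follows because $\widehat\alpha_n\in\mathcal C_n$. ∎

### A.6 Proofs for the regular phase

**Regularity.** Under Assumption 3.1, let $D\in[1,D^*)$ solve $LF_\alpha(D)=D$. Then

$$
LF_\alpha'(D)=DF_\alpha'(D)/F_\alpha(D)<1.
$$

Choose $\theta\in(0,1]$ with $LF_\alpha'(D)F_\alpha(D)^\theta<1$.

The trajectory started from identity maps satisfies $0\le T_i'\le D$ and

$$
T_i'(x)=\epsilon_i'(x_0)\prod_j\{1-\alpha_j+\alpha_jT_{i-j}'(x_j)\}.
$$

Each map $x\mapsto x_j$ is $F_\alpha(D)$-Lipschitz. The $\theta$-Hölder seminorms therefore obey

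$$
[T_i']_\theta\le C+LF_\alpha'(D)F_\alpha(D)^\theta\max_j[T_{i-j}']_\theta,
$$

and so are bounded by a constant. By the Arzelà–Ascoli theorem, the stationary solution satisfies the same bounds.

Since $(M_i^\beta)'\ge b$, the chain rule and the inverse function theorem give the following fact, for either trajectory.

**(R)** The functions $M_i^\beta(x)$, $(M_i^\beta)^{-1}(x)$ and $\widehat\epsilon_i(\beta)(x)$ have first derivatives in $(\beta,x)$ that are bounded and $\theta$-Hölder, with nonrandom constants independent of $i$.

**Proof of Theorem 3.3(a).** Lemma A.4 gives $\mathbb E\|M_i^\beta-M_i^\alpha\|_2^2\ge c|h|^2$. Letting $h\to0$ shows that $H$ is positive definite. By Theorem 4.2(b),

$$
\widehat h:=\widehat\alpha_n-\alpha=O_p\big(\sqrt{\log n/n}\big).
$$

So $\widehat\alpha_n$ is interior with probability tending to one. Its first-order condition and (R) give

$$
\sum_i\int e_i\dot M_i^{\widehat\alpha_n}\,dx=\Big\{\sum_i\int\dot M_i^\alpha(\dot M_i^\alpha)^\top dx\Big\}\widehat h+O(n|\widehat h|^{1+\theta}).
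$$

The remainder is $o_p(\sqrt n)$. By (R) and Azuma's inequality on a net of mesh $n^{-1/\theta}$,

$$
\sup_{|h|\le n^{-1/3}}\Big|\sum_i\int e_i(\dot M_i^\beta-\dot M_i^\alpha)\,dx\Big|=O_p\big(n^{-\theta/3}\sqrt{n\log n}\big)=o_p(\sqrt n).
$$

The ergodic theorem now gives the stated expansion. The $m_i$ are bounded stationary ergodic martingale differences, so the martingale central limit theorem applies. ∎

**Proof of Theorem 4.1(a).** By (R), $\widehat U_i=U_i+g_i^\top\widehat h+o_p(n^{-1/2})$, uniformly in $i$ and $x$. Since $g_{i-k}$ is $\mathcal F_{i-1}$-measurable, $\mathbb E\int U_ig_{i-k}\,dx=0$. Also $\mathbb E\|U_i\|_2^2>0$ by (A3). The ergodic theorem and Theorem 3.3(a) give

$$
\sqrt n\,\widehat\rho_n(k)=\frac1{\sqrt n}\sum_i\psi_{i,k}+o_p(1).
$$

The vectors $(\psi_{i,k})_{k\le K}$ are bounded stationary ergodic martingale differences, which gives the normal limit. Consistency of $\widehat\Sigma_K$ follows from (R) and the ergodic theorem. ∎

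**Proof of Theorem 3.4.** Write $\beta=\beta^{(n)}$, and choose $\nu_n>0$ with $h_n^\theta/\nu_n\to0$ and $n\nu_n\to0$. At each time toss an independent coin with success probability $\nu_n$, and include the coins in the filtration. Using the given innovations $\epsilon_i$, define a new process by

$$
T_i=\begin{cases}
\epsilon_i\circ M_i^\alpha,&\text{before the first success},\\
M_i^\alpha+(M_i^\beta-M_i^\alpha)/\nu_n,&\text{at the first success},\\
\epsilon_i\circ M_i^\beta,&\text{afterwards}.
\end{cases}
$$

It coincides with the given process up to time $n$ with probability at least $1-n\nu_n$. This proves (i).

Up to and including the first success, the past is that of the given process. So (R) gives $\|M_i^\beta-M_i^\alpha\|_{C^1}\le Ch_n^\theta=o(\nu_n)$. The middle map fixes the endpoints and has slope at least $b-o(1)$, and thus belongs to $\mathcal T$. At every time,

$$
\mathbb E[T_i\mid\mathcal F_{i-1}]=M_i^\beta.
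$$

The new process therefore satisfies (2) with coefficients $\beta$ and centered innovations $T_i\circ(M_i^\beta)^{-1}$.

Before the first success, these innovations equal $\epsilon_i\circ g$, where $g=M_i^\alpha\circ(M_i^\beta)^{-1}$ is $\mathcal F_{i-1}$-measurable and $\|g-\mathrm{id}\|_{C^1}\le Ch_n^\theta$. At the first success they are within $o(1)$ of $\mathrm{id}$ in $C^1$. Afterwards they equal $\epsilon_i$. This proves (ii).

Composition with such a $g$ changes the values and slopes of $\epsilon_i$ by $o(1)$, and $g$ maps any smaller concentric interval into $I$. Each conditional probability in (A1)–(A3) loses at most a factor $1-\nu_n$ from the coin. This proves (iii). ∎

## References

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 357–367.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Annals of Statistics*, 21, 520–533.

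Chen, Y., Lin, Z., and Müller, H.-G. (2023). Wasserstein regression. *Journal of the American Statistical Association*, 118, 869–882.

Dai, C., Jiang, F., Li, D., and Shao, X. (2025). Diagnostic checking for Wasserstein autoregression. arXiv:2511.22274.

Davis, R. A. and Fernandes, L. (2025). Sample splitting and assessing goodness-of-fit of time series. *Biometrika*, 112, asaf017.

Ghodrati, L. and Panaretos, V. M. (2024). On distributional autoregression and iterated transportation. *Journal of Time Series Analysis*, 45, 739–770.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kataoka, N. and Kaneko, K. (2000). Functional dynamics I: Articulation process. *Physica D*, 138, 225–250.

McLeod, A. I. (1978). On the distribution of residual autocorrelations in Box–Jenkins models. *Journal of the Royal Statistical Society, Series B*, 40, 296–302.

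Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. *Journal of Applied Probability*, 41, 425–436.

Zhang, C., Kokoszka, P., and Petersen, A. (2022). Wasserstein autoregressive models for density time series. *Journal of Time Series Analysis*, 43, 30–52.

Zhu, C. and Müller, H.-G. (2023). Autoregressive optimal transport models. *Journal of the Royal Statistical Society, Series B*, 85, 1012–1033.
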